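# The Dynamic Range of the Generalized Chinese Remainder Theorem for Three or More Integers Is NP-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized Chinese remainder theorem (CRT) recovers $L$ integers from their unordered residue sets. Its dynamic range $D_L$ is the largest range in which the recovery is always unique. For given pairwise co-prime moduli, $D_2$ has a closed form that can be approximated efficiently within any factor $1+\delta$. We prove that nothing similar is possible for $L\ge3$ unless $\mathrm P=\mathrm{NP}$. When $L$ is part of the input, we find the exact threshold: $\log D_L$ can be approximated within a ratio arbitrarily close to $2$, and every smaller ratio is NP-hard. In fact, for $L$ moduli in $[T,T+T^\epsilon]$, it is NP-hard to tell whether $D_L\le T^{1+\epsilon}$ or $D_L\ge T^{2-\epsilon}$. For each fixed $L\ge3$ and an unrestricted number of moduli, it is NP-hard to approximate $D_L$ within the factor $2^{(\log_2\Gamma)^{1-\epsilon}}$, where $\Gamma$ is the product of the moduli. Both hardness results persist when the moduli are multiplied by a common factor $M$ and the remainders have errors below $M/(4L)$.

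## I. Introduction

The classical Chinese remainder theorem (CRT) determines one integer from its remainders, provided that the integer is smaller than the product $\Gamma$ of the pairwise co-prime moduli. In the generalized CRT there are $L$ integers. Each modulus reports only the set of their remainders, without saying which integer produced which remainder. The problem goes back to Arazi [2], and it arises when several frequencies are estimated from undersampled waveforms [3].

The first thing to know about a modulus set is its dynamic range $D_L$. Lower bounds of order about $\Gamma^{1/L}$ were obtained by Xia [3] and sharpened by Liao and Xia [4] through partitions of the moduli. For two integers, Wang, Li, Xia and Wang [5] found the exact value. Li, Xia, Wang and Wang [1] extended it to moduli with a common factor $M$ and studied remainder errors below $M/8$. Later work treats errors for more integers [6], [7] and integer vectors [8], within ranges of the earlier type. As noted in [7], the exact range of a given modulus set has been known only for $L=2$.

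In this paper, we show that there is a computational obstruction to going further. Our results are as follows.

1) The partition bound $d_L$ satisfies $d_L\le D_L\le d_L^2+d_L$ for all $L\ge3$ (Theorem 1). When $L$ is part of the input, no efficiently computable estimate improves on the exponent $2$, unless $\mathrm P=\mathrm{NP}$ (Theorem 2 and Corollary 1). This holds even for nearly equal moduli. For them it is NP-hard to decide whether the range is barely larger than one modulus or almost as large as possible.

2) For every fixed $L\ge3$, it is NP-hard to approximate $D_L$ within $2^{(\log_2\Gamma)^{1-\epsilon}}$ (Theorem 3). Here the hard instances have many moduli, of very different sizes.

These are worst-case statements about evaluating a given modulus set. They do not concern the design of special moduli or the cost of reconstruction.

Several ingredients come from other areas. Nearly equal moduli act like projection directions in the plane. We therefore borrow from discrete tomography the use of determinants in generic directions [9] and the hexagonal and octagonal ambiguities (see [10]). Encoding subset sum by a choice between two remainders is due to Manders and Adleman [11]. Lemma 5 uses signed local assignments in the manner of Dinur [12].

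The rest of the paper is arranged as follows. Section II states the problem. Section III gives the two-sided bound and two lemmas. Sections IV and V prove the hardness theorems. Section VI treats remainder errors, and Section VII concludes.

## II. Problem Description

Suppose that $x(t)=\sum_{l=1}^LA_le^{2\pi jN_lt}$ has distinct integer frequencies $\mathcal A=\{N_1,\ldots,N_L\}$ and is sampled for one second at $m_k$ Hz. Barring cancellation, the peaks of its discrete Fourier transform form the residue set
$$R_k(\mathcal A)=\{N\bmod m_k: N\in\mathcal A\}.$$
Throughout, $\mathcal M=\{m_1,\ldots,m_K\}$ consists of pairwise co-prime integers larger than $1$, written in binary, and $\Gamma=\prod_km_k$.

**Definition 1.** Two different finite sets $\mathcal A,\mathcal B\subset\mathbb Z$ form an *ambiguous pair* if $R_k(\mathcal A)=R_k(\mathcal B)$ for all $k$. The *width* of the pair is $\max(\mathcal A\cup\mathcal B)-\min(\mathcal A\cup\mathcal B)$. The *dynamic range* $D_L$ is the least width of an ambiguous pair with $|\mathcal A|=|\mathcal B|=L$. We write $D_{\le L}$ for the least width when only $|\mathcal A|,|\mathcal B|\le L$ is required.

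By translation, $D_L$ agrees with the definition in [1]. Clearly $D_{\le L}\le D_L$. Adding a common point to both sets preserves ambiguity. Hence an ambiguous pair with $|\mathcal A|=|\mathcal B|\le L$ and width at most $D$, where $D\ge2L$, shows that $D_L\le D$.

If the second largest modulus is at least $3$, then [5]
$$D_2=\min_{I\subseteq\{1,\ldots,K\}}\Big\{\prod_{k\in I}m_k+\prod_{k\notin I}m_k\Big\}.$$
After each $\ln m_k$ is rounded to a multiple of $\delta/K$, there are only polynomially many subset sums. Dynamic programming therefore finds $D_2$ within a factor $1+O(\delta)$, in time polynomial in $\log\Gamma$ and $1/\delta$.

We say that it is *NP-hard to distinguish* (Y) from (N) if a deterministic polynomial-time map sends satisfiable formulas to instances with property (Y), and unsatisfiable formulas to instances with property (N).

## III. Bounds for a Given Modulus Set

### A. A Two-Sided Bound

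Let
$$d_L=\max\Big\{L,\ \min_{I_1,\ldots,I_L}\ \max_l\prod_{k\in I_l}m_k\Big\},$$
where the minimum is over partitions of $\{1,\ldots,K\}$ into $L$ possibly empty parts. The lower bound below is essentially that of [4].

**Theorem 1.** *If $L\ge3$, then $d_L\le D_L\le d_L^2+d_L$. For each fixed $\delta>0$, one can compute in polynomial time a number $\hat D$ with $\hat D\le D_L\le2\hat D^{2+\delta}$.*

*Proof:* An ambiguous pair of $L$-sets has at least $L+1$ points, so its width is at least $L$. Fix $a\in\mathcal A\setminus\mathcal B$ and assign each modulus to some $y\in\mathcal B$ for which it divides $y-a$. The product of each of the resulting $L$ groups divides a nonzero difference. Hence $D_L\ge d_L$.

Now let $G_0,\ldots,G_{L-1}$ be the products in an optimal partition, and put $G_L=G_1$. For $1\le i<L$, choose $c_i\in(G_0,G_0+G_iG_{i+1}]$ with
$$c_i\equiv0\pmod{G_i},\qquad c_i\equiv G_0\pmod{G_{i+1}}.$$
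Extend $\{c_i\}$ to an $(L-1)$-set $\mathcal C\subset[1,d_L^2+d_L]\setminus\{G_0\}$. Then $\{0\}\cup\mathcal C$ and $\{G_0\}\cup\mathcal C$ form an ambiguous pair.

Finding the best partition is makespan minimization on $L$ identical machines with job lengths $\log m_k$. That problem has a polynomial-time approximation scheme, even when the number of machines is part of the input [13]. It yields $\hat D\le d_L\le\hat D^{1+\delta/2}$, which gives the last claim. ∎

### B. Moduli of the Form $T+\alpha_kW$

In this subsection, $P_k=T+\alpha_kW$ are pairwise co-prime moduli, where $T$, $W$ and the $\alpha_k$ are integers.

**Lemma 1.** *Fix an index $o$ and a permutation $\pi$ of the other indices with no fixed point. Let $t\ne0$ be a common multiple of the numbers $\alpha_k-\alpha_{\pi(k)}$. Put*
$$b=tP_o,\qquad c_k=t\,\frac{\alpha_o-\alpha_{\pi(k)}}{\alpha_k-\alpha_{\pi(k)}}\,P_k,\qquad\mathcal C=\{c_k:k\ne o\}.$$
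*Then $0,b\notin\mathcal C$, and $\{0\}\cup\mathcal C$ and $\{b\}\cup\mathcal C$ have the same residue set modulo every $P_k$.*

*Proof:* The number $c_k$ is a nonzero multiple of $P_k$. With $j=\pi(k)$, the identity
$$(\alpha_o-\alpha_j)P_k-(\alpha_k-\alpha_j)P_o=(\alpha_o-\alpha_k)P_j$$
shows that $c_k-b$ is a nonzero multiple of $P_j$. Thus for $k\ne o$, both $0$ and $b$ are congruent modulo $P_k$ to elements of $\mathcal C$. Modulo $P_o$, they are congruent to each other. ∎

**Example 1.** For the moduli $99,100,101$, take $P_o=100$ and $t=2$. Lemma 1 gives the ambiguous pair $\{0,99,101\}$, $\{99,101,200\}$. Hence $D_3\le200$, while $D_2=10001$.

The range is therefore small when the moduli can be paired so that their differences have a small common multiple. The next lemma prepares a converse.

**Lemma 2.** *Let $\mathcal M$ contain $P_1,\ldots,P_L$, with $P_iP_j>D$ for $i\ne j$. Assume that, for all indices $k_\nu$ and integers $t_\nu$ with $|t_\nu P_{k_\nu}|\le D$,*
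$$\sum_{\nu=1}^4t_\nu P_{k_\nu}=0\quad\Longrightarrow\quad\sum_{\nu=1}^4t_\nu=\sum_{\nu=1}^4t_\nu\alpha_{k_\nu}=0.\tag{1}$$
*Let $\mathcal A,\mathcal B$ be an ambiguous pair of width at most $D$, with $|\mathcal A|,|\mathcal B|\le L$. A nonzero difference of two of its points is divisible by at most one $P_k$, and we call this $k$ its color.*

*1) We have $|\mathcal A|=|\mathcal B|=L$. For $a\in\mathcal A\setminus\mathcal B$, the differences $y-a$, $y\in\mathcal B$, have each of the $L$ colors exactly once. The same holds with $\mathcal A$ and $\mathcal B$ exchanged.*

*2) For distinct points $a,a'$, there are integers $(p_0,p_1)\ne(0,0)$ with the following property. If a point $y$ has $y-a=tP_i$, and $y-a'$ has color $j$, then*
$$t(\alpha_i-\alpha_j)=p_0-p_1\alpha_j.\tag{2}$$
*If $a'-a=t_0P_o$, we may take $(p_0,p_1)=(t_0\alpha_o,t_0)$.*

*Proof:* 1) By symmetry, assume that there is $a\in\mathcal A\setminus\mathcal B$. Each $P_k$ divides $y-a$ for some $y\in\mathcal B$, and different $k$ need different $y$. Thus $|\mathcal B|=L$. Since $|\mathcal A|\le L$ and $a\notin\mathcal B$, we have $\mathcal B\not\subseteq\mathcal A$. So the same argument applies to $\mathcal A$.

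2) Write $y-a'=t'P_j$, and put $p_1=t-t'$ and $p_0=t\alpha_i-t'\alpha_j$. Then (2) holds, and $p_1T+p_0W=a'-a\ne0$. Two choices of $y$ give two expressions for $a'-a$, so by (1) they give the same $(p_0,p_1)$. Comparing with the expression $t_0P_o$ proves the last claim. If no such $y$ exists, there is nothing to prove. ∎

## IV. Hardness for Nearly Equal Moduli

By Theorem 1, any $L\ge3$ moduli in $[T,2T]$ have $T\le D_L\le6T^2$. We show that the two ends cannot be told apart efficiently.

**Theorem 2.** *Fix $0<\epsilon<1/2$. Given $L$, $T$, and $K=L$ pairwise co-prime moduli in $[T,T+T^\epsilon]$, it is NP-hard to distinguish*
$$\text{(Y)}\ \ D_L\le T^{1+\epsilon}\qquad\text{from}\qquad\text{(N)}\ \ D_{\le L}>T^{2-\epsilon}.$$

**Corollary 1.** *Let $0<\delta<1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm computes from $L$ and $\mathcal M$ a number $\hat D$ with $\hat D\le D_L\le2\hat D^{2-\delta}$.*

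Indeed, if $(1+\epsilon)(2-\delta)<2-\epsilon$, such a number separates (Y) from (N) for all large $T$.

We reduce from vertex cover in hypergraphs, where a cover is a set of vertices meeting every edge. We use the following result of Dinur, Guruswami, Khot and Regev [14]. *For every constant $A$ there is a constant $r$ such that, given an $r$-uniform hypergraph and an integer $\kappa$, it is NP-hard to distinguish whether some cover has size at most $\kappa$ or every cover has size greater than $A\kappa$.*

### A. Construction of the Moduli

**Lemma 3.** *Fix $h$. In time polynomial in $N$, one can compute a point of $\mathbb Z_{>0}^N$ at which no nonzero integer polynomial of total degree at most $6$, with coefficients in $[-h,h]$, vanishes.*

*Proof:* Let the $i$th coordinate be $(h+1)^{e_i}$, where $e_i=\sum_{j=0}^6i^j(7N^6)^j$. A monomial of degree at most $6$ becomes a power of $h+1$. In base $7N^6$, the digits of its exponent are the power sums of orders $0,\ldots,6$ of the indices in the monomial. These determine the monomial. Finally, distinct powers of $h+1$ satisfy no nontrivial relation with coefficients in $[-h,h]$. ∎

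Take $A=2\lceil15/\epsilon\rceil$ and a hypergraph with edge set $\mathcal E$. We may assume $1\le\kappa\le|\mathcal E|$. Put $s=A\kappa/2$, so that $\epsilon s\ge\kappa+14$.

Introduce a variable $x_v$ for each vertex, a variable $x_e$ for each edge, and $27$ further *private* variables. Let $\ell_1,\ldots,\ell_L$ be the $27$ private variables together with the linear forms
$$x_e+\sum_{v\in S}x_v,\qquad e\in\mathcal E,\ S\subseteq e.$$
Thus $L=2^r|\mathcal E|+27$. We call the $2^r$ forms containing $x_e$ the *cube* of $e$.

Apply Lemma 3 with $h=384(r+1)^6$ to two copies of the variables, obtaining a point $(\xi,\xi')$. Put $u_k=\ell_k(\xi)$, $v_k=\ell_k(\xi')$, $H=\max_k\max\{u_k,v_k\}$, and
$$F_k(z)=z^s+v_kz^2+u_kz+1.$$
For $i\ne j$, write $u=u_i-u_j$ and $v=v_i-v_j$. By Lemma 3, $v\ne0$ and $u\ne\pm v$. The only possible rational roots of $F_i$ are $\pm1$, so $\rho_{ij}=v^sF_i(-u/v)$ is a nonzero integer. Define
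$$Z=(2H)^{2L^2}\prod_{i<j}|\rho_{ij}|,\qquad T=Z^s+1,\qquad\alpha_k=u_k+v_kZ,$$
and take the moduli
$$P_k=F_k(Z)=T+\alpha_kZ,\qquad k=1,\ldots,L.$$
All these numbers are computable in polynomial time. Since $0<\alpha_kZ\le2HZ^2\le Z^3\le T^\epsilon$, the moduli lie in the required interval.

They are also pairwise co-prime. A prime dividing $P_i$ and $P_j$ cannot divide $Z$, because $P_i\equiv1\pmod Z$. So it divides $\alpha_i-\alpha_j=u+vZ$. But $v^sP_i\equiv\rho_{ij}$ modulo $u+vZ$. The prime thus divides $\rho_{ij}$, and hence $Z$, a contradiction.

We will use the bounds
$$Z/2\le|\alpha_i-\alpha_j|\le2HZ\qquad(i\ne j).\tag{3}$$
Moreover, if $\ell_i-\ell_j$ and $\ell_k-\ell_l$ are linearly independent, then
$$\gcd(\alpha_i-\alpha_j,\ \alpha_k-\alpha_l)\le2H^2.\tag{4}$$
This is because the gcd divides $(u_i-u_j)(v_k-v_l)-(u_k-u_l)(v_i-v_j)$, which is nonzero by Lemma 3.

Let $D=T^2/Z^3$. Then Lemma 2 applies with $W=Z$. Indeed, the coefficients in (1) satisfy $|t_\nu|\le T/Z^3$, so $|Z\sum_\nu t_\nu\alpha_{k_\nu}|\le8HT/Z<T$. This forces $\sum_\nu t_\nu=0$, and then the other sum vanishes too.

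The private variables serve to exclude all but the simplest ambiguities.

**Lemma 4.** *For these moduli, every ambiguous pair of width at most $D$, with $|\mathcal A|,|\mathcal B|\le L$, has $|\mathcal A\setminus\mathcal B|=|\mathcal B\setminus\mathcal A|=1$.*

The proof is given in Appendix A.

### B. Proof of Theorem 2

**Case 1:** There is a cover of size at most $\kappa$.

For each edge $e$, choose a vertex $v\in e$ in the cover. Let $\pi$ exchange the forms indexed by $S$ and $S\triangle\{v\}$ in the cube of $e$. Let $o$ be the index of one private variable, and let $\pi$ pair off the other $26$.

The numbers $|\alpha_k-\alpha_{\pi(k)}|$ take at most $\kappa+13$ values. Let $t$ be the product of these values. By (3), every point in Lemma 1 has absolute value at most $8HtT$. Therefore
$$D_L\le16H(2HZ)^{\kappa+13}T\le Z^{\kappa+14}T\le T^{1+\epsilon}.$$

**Case 2:** Every cover has more than $2s$ vertices.

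Suppose that there is an ambiguous pair of width at most $D$ with $|\mathcal A|,|\mathcal B|\le L$. By Lemma 4, $\mathcal A\setminus\mathcal B=\{a\}$ and $\mathcal B\setminus\mathcal A=\{b\}$. By Lemma 2, $b-a=t_0P_o$ for some $o$, where
$$0<|t_0|\le T/Z^3<Z^{s-1}.\tag{5}$$

For each $k\ne o$, there is a common point $y$ such that $y-a$ has color $k$. Let $j=\pi(k)$ be the color of $y-b$. We have $j\ne o$, since $a-b$ already has color $o$. We also have $j\ne k$, since otherwise $P_k\mid b-a$. By (2),
$$(\alpha_k-\alpha_j)\mid t_0(\alpha_o-\alpha_j).$$
Three distinct $0/1$ vectors are never collinear, so $\ell_k-\ell_j$ and $\ell_o-\ell_j$ are independent. By (3) and (4),
$$\gcd(t_0,\ \alpha_k-\alpha_{\pi(k)})\ge Z/(4H^2).\tag{6}$$

For each edge $e$, choose an index $k\ne o$ in its cube and put $f_e=\ell_k-\ell_{\pi(k)}$. If $\pi(k)$ lies in the same cube, then $f_e$ is a nonzero combination of the variables $x_v$, $v\in e$. Otherwise $f_e$ contains $x_e$ and at most one other edge variable.

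Group together the edges whose forms $f_e$ are proportional. If the form of a group contains an edge variable, the group has at most two edges. If it does not, any vertex occurring in it belongs to all edges of the group. Each group can thus be covered by two vertices, so there are more than $s$ groups. In particular, $s\le L$.

Choose one edge from each of $s$ groups. By (6), we obtain $s$ divisors of $t_0$, each at least $Z/(4H^2)$. By (4), their pairwise gcds are at most $2H^2$. A least common multiple is at least the product of the numbers divided by the product of their pairwise gcds. Hence
$$|t_0|\ge Z^s(4H^2)^{-s(s+1)/2}\ge Z^{s-1},$$
which contradicts (5). We conclude that $D_{\le L}>D\ge T^{2-\epsilon}$. ∎

## V. Hardness for a Fixed Number of Integers

**Theorem 3.** *Fix $L\ge3$ and $0<\epsilon<1$. Given a pairwise co-prime modulus set of any size and an integer $D$, it is NP-hard to distinguish*
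$$\text{(Y)}\ \ D_L\le D\qquad\text{from}\qquad\text{(N)}\ \ D_{\le L}>2^{(\log_2\Gamma)^{1-\epsilon}}D.$$

The symbols of Section IV are not carried over to this section.

### A. Encoding Subset Sum by Remainders

**Lemma 5.** *Fix an integer $c\ge1$. Given nonzero integers $s_1,\ldots,s_n$, $n\ge2$, it is NP-hard to distinguish:*

*(Y) $\sum_kz_ks_k=0$ for some nonzero $z\in\{0,1\}^n$;*

*(N) $\sum_kz_ks_k\ne0$ for every nonzero $z\in\{-c,\ldots,c\}^n$.*

**Lemma 6.** *Given an instance of Lemma 5 and positive integers $g,E$, one can compute in polynomial time:*

- *pairwise co-prime integers $q_1,\ldots,q_n>g$, all co-prime to $2E$, with product $Q$;*
- *an integer $\lambda$ co-prime to $Q$, and a rational $X$ with $1\le X\le Q$.*

*They have the following properties.*

*1) In case (Y), some integer $x$ with $0<|x|\le X$ is congruent to $0$ or $\lambda$ modulo each $q_k$.*

*2) In case (N), let $x,h,z_k$ be integers with $x\ne0$, $0<|h|\le g$ and $|z_k|\le c$. If $x\equiv hz_k\lambda\pmod{q_k}$ for all $k$, then $|x|>gX$.*

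*3) If the instance has bit length $\sigma$, then $\log Q=O(\sigma^3+\sigma\log(gE))$.*

These lemmas are proved in Appendices B and C.

### B. Proof of Theorem 3

Let $G=2^\gamma$, where $\gamma$ will be chosen at the end. We add a few moduli to $q_1,\ldots,q_n$ so that, for some number $Y^*$ and a constant $C_L$,
$$\text{(Y)}\Rightarrow D_L\le C_LY^*,\qquad\text{(N)}\Rightarrow D_{\le L}>GY^*.\tag{7}$$
Here and below, (Y) and (N) refer to Lemma 5.

**Case 1:** $L\ge5$.

Put $F=2L^2G+1$. Apply Lemma 6 with $c=1$, $g=F^2$ and $E=L!\prod_{j=1}^{L-2}(F+j)$. Let $q_0$ be the least power of $2$ that is at least $L\cdot L!\,Q^2$, and let $Y=Fq_0X$. Choose $0<W\le L!\,Q$ and $T\in[Y,2Y]$ with
$$W\equiv q_0\lambda\pmod Q,\quad L!\mid W,\quad T\equiv FW\pmod Q,\quad T\equiv1\pmod W.$$
This is possible because $W$ is co-prime to $Q$ and $QW\le Y$.

The moduli are $q_0,q_1,\ldots,q_n$ and $P_j=T+jW$ for $1\le j\le L-2$. We have $Y\le P_j\le3Y$. Since $P_j\equiv1\pmod W$ and $L!\mid W$, the $P_j$ are odd and pairwise co-prime. Since $P_j\equiv(F+j)q_0\lambda\pmod Q$, they are co-prime to $Q$. We prove (7) with $Y^*=Y$.

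*Suppose (Y) holds.* Apply Lemma 1 with $\alpha_j=j$, $o=1$, $t=L!$, and a cycle $\pi$ on $\{2,\ldots,L-2\}$. This gives $b=L!\,P_1$ and a set $\mathcal C$. With $x$ from Lemma 6, put $y=L!\,(F+1)q_0x$.

Modulo each of $q_0,\ldots,q_n$, the number $y$ is congruent to $0$ or $b$, so $\{y,b-y\}\equiv\{0,b\}$. Also $y\ne0$, and $y\ne b$ because $q_0\nmid b$. Thus
$$\{0,y,b-y\}\cup\mathcal C\qquad\text{and}\qquad\{b,y,b-y\}\cup\mathcal C$$
form an ambiguous pair. The two sets have equal size at most $L$, and the width is at most $6L\cdot L!\,Y$.

*Suppose (N) holds,* and let $\mathcal A,\mathcal B$ be an ambiguous pair of width at most $GY$ with $|\mathcal A|,|\mathcal B|\le L$. Join two points if they are congruent modulo some $P_j$, and call the connected components *clusters*.

Two distinct points of a cluster are linked by fewer than $2L$ steps $tP_j$ with $|t|\le G$. Their difference is therefore $x_1T+x_0W$, where $|x_1|\le2LG$, $|x_0|<F$ and $(x_0,x_1)\ne(0,0)$. With $h=x_1F+x_0$, this difference is congruent to
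$$hq_0\lambda\pmod Q,\qquad0<|h|\le g.\tag{8}$$
In particular, two points of one cluster are incongruent modulo each $q_k$, $k\ge1$.

By symmetry, assume that there is $a\in\mathcal A\setminus\mathcal B$. Since $P_iP_j>GY$, it has $L-2$ distinct *partners* $a+t_jP_j\in\mathcal B$. Either they all lie in $\mathcal A$, or one lies in $\mathcal B\setminus\mathcal A$ and has $L-2$ partners in $\mathcal A$. So the cluster of $a$ contains at least $L-2$ points of each set. The same is true for every cluster meeting $\mathcal A\triangle\mathcal B$.

As $2(L-2)>L$, the cluster of $a$ contains all of $\mathcal A\triangle\mathcal B$. At most two points lie outside it. Modulo each $q_k$, $k\ge1$, every point of $\mathcal A\triangle\mathcal B$ must be congruent to an outside point, and different points need different outside points. There are two possibilities.

- There is one outside point $y$. Then $\mathcal A\triangle\mathcal B=\{a\}$, so $|\mathcal B|\le L-1$. Also $y\equiv a\pmod Q$.
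- There are two outside points. Then $|\mathcal B|=L$, so there is $b\in\mathcal B\setminus\mathcal A$. Modulo each $q_k$, $k\ge1$, each outside point is congruent to $a$ or $b$.

In both cases, the partners of $a$ are the only points of $\mathcal B$ in its cluster. None of them is congruent to $a$ modulo $q_0$, because $0<|t_j|\le G<q_0$. Hence some outside point has the form $y=a+q_0x$ with $x\ne0$.

It follows that $x\equiv hz_k\lambda\pmod{q_k}$ with $z_k\in\{0,1\}$. In the second case $h$ comes from (8) applied to $b-a$, and in the first we take $h=1$ and $z=0$. Lemma 6 gives $|y-a|>q_0F^2X>GY$, a contradiction.

**Case 2:** $L=3$ or $L=4$.

Put $c_0=2\cdot84^2$. Apply Lemma 6 with $c=c_0\cdot c_0!$, $g=cG$ and $E=1$. Let $q_0$ be the least power of $2$ that is at least $2Q$, and let $Y=q_0X$. Choose an odd $q_*\in[Y,2Y]$ with $q_*\equiv q_0\lambda\pmod Q$. Put
$$W=6q_0q_*Q,\qquad(\alpha_1,\alpha_2,\alpha_3,\alpha_4)=(1,5,7,4),\qquad P_l=1+\alpha_lW.$$
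The moduli are $q_0,q_*,q_1,\ldots,q_n,P_1,\ldots,P_L$. They are pairwise co-prime, since every nonzero difference of the $\alpha_l$ divides $12$. We prove (7) with $Y^*=YW$.

*Suppose (Y) holds.* Put $x_1=q_0x$, $x_2=q_*$, $U=P_1$ and $V=3P_2$. Then $V-U=2P_3$ and $V+U=4P_4$. Each of $q_0,q_*,q_1,\ldots,q_n$ divides $x_1$, $x_2$ or $x_1-x_2$. For $L=3$, take
$$\mathcal A=\{x_1U+x_2V,\ x_1V,\ x_2U\},\qquad\mathcal B=\{x_2U+x_1V,\ x_1U,\ x_2V\}.$$
For $L=4$, take
$$\mathcal A=\{\pm(x_1U+x_2V),\ \pm(x_2U-x_1V)\},\qquad\mathcal B=\{\pm(x_1U-x_2V),\ \pm(x_2U+x_1V)\}.$$
By substitution, the two sets agree modulo $x_1$, $x_2$, $x_1-x_2$, $U$, $V$ and $V-U$. For $L=4$ they also agree modulo $V+U$.

The $2L$ coefficient pairs are distinct, because $x_1\ne0$ is even and $x_2$ is odd. Since $U$ and $V$ are co-prime and exceed $4Y$, the points are distinct too. The width is at most $80YW$.

*Suppose (N) holds,* and take an ambiguous pair of width at most $GYW$ with $|\mathcal A|,|\mathcal B|\le L$. As $4GY<W$, Lemma 2 applies with $T=1$. Fix $a\in\mathcal A\setminus\mathcal B$ and write the points of $\mathcal B$ as $y_l=a+t_lP_l$, where $0<|t_l|\le GY$. Each of $q_0,q_*,q_1,\ldots,q_n$ divides some $t_l$.

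We claim that there are integers $w,w',\mu_l,\nu_l$ with
$$12t_l=\mu_lw+\nu_lw',\qquad|\mu_l|,|\nu_l|\le84,\qquad l=1,\ldots,L.\tag{9}$$
Let $a'$ be a second point of $\mathcal A\setminus\mathcal B$ if there is one, and otherwise the point of $\mathcal B\setminus\mathcal A$. If $l$ is not the color of $a'-a$, then $y_l-a'$ has a color $j\ne l$, and (2) expresses $t_l$ through $p_0$ and $p_1$. If $a'-a$ has no color, this gives (9) with $(w,w')=(p_0,p_1)$. If it has color $o$, then $p_0=p_1\alpha_o$, and we take $(w,w')=(p_1,t_o)$.

Choose $i,j$ with $t_i=hq_*$ and $t_j=q_0x$. Then $0<|h|\le G$ and $0<|x|\le GX$.

The nonzero vectors $(\mu_i,\nu_i)$ and $(\mu_j,\nu_j)$ are independent. Otherwise $\mu t_i=\mu't_j$ for some nonzero integers $\mu,\mu'$ of size at most $84$. This would give $q_0q_*\mid\mu t_i$ and so $q_0\le84G$, which is false.

By Cramer's rule, there are integers $\Delta\ne0$ and $|e_l|,|f_l|\le c_0$ with
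$$\Delta t_l=e_lt_i+f_lt_j.$$
Given $k\ge1$, choose $l$ with $q_k\mid t_l$. Then $f_lx\equiv-e_lh\lambda\pmod{q_k}$. Here $f_l\ne0$, since otherwise $q_k$ would divide $e_lh$ although $0<|e_lh|\le g$. Multiplying by $c_0!/f_l$, we get
$$c_0!\,x\equiv hz_k\lambda\pmod{q_k},\qquad|z_k|\le c.$$
But $0<|c_0!\,x|\le gX$, which contradicts Lemma 6.

**Choice of $\gamma$.** We have proved (7) in both cases. By Lemma 6, $\log_2\Gamma=O(\log Q)=O(\sigma^3\gamma)$. Take $\gamma$ to be a sufficiently large constant multiple of $\sigma^{\lceil3/\epsilon\rceil}$. Then the reduction runs in polynomial time, and
$$G/C_L\ge2^{\gamma/2}\ge2^{(\log_2\Gamma)^{1-\epsilon}}.$$
The theorem follows with $D=\lfloor C_LY^*\rfloor$. ∎

For $L=3,4$, Theorem 3 remains true when the multiplicities of the remainders are reported. The pairs constructed under (Y) agree with multiplicities. Conversely, take two different $L$-multisets with the same residue multisets and cancel their common elements. Their supports then form an ambiguous pair.

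## VI. Remainders with Errors

We now use the moduli $Mm_1,\ldots,Mm_K$, as in [1], and allow an error of at most $\tau$ in each remainder. Call a pair of $L$-sets *robustly ambiguous* if both can produce the same erroneous residue sets, although some element of one is at distance at least $M$ from every element of the other. Let $D_L^{M,\tau}$ be the least width of such a pair. The quantities $D_L$ and $D_{\le L}$ still refer to $m_1,\ldots,m_K$.

**Theorem 4.** *If $0\le\tau<M/(4L)$, then $M(D_{\le L}-1)\le D_L^{M,\tau}\le MD_L$.*

*Proof:* Multiplying an ambiguous pair by $M$ gives the upper bound.

For the lower bound, we cut the circle of common remainders at a gap, as in [1], [6]. Let $\mathcal A,\mathcal B$ be robustly ambiguous with width $D$. Its at most $2L$ points, reduced modulo $M$, leave a circular gap of length at least $M/(2L)>2\tau$. So for a suitable $\theta$, each point can be written as
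$$x=\theta+M\phi(x)+r_x,\qquad\phi(x)\in\mathbb Z,\quad0\le r_x<M-2\tau.$$
If $x$ and $y$ give the same erroneous remainder modulo $Mm_k$, then $x-y\equiv\eta\pmod{Mm_k}$ for some $|\eta|\le2\tau$. The number $r_x-r_y-\eta$ is a multiple of $M$ of absolute value less than $M$, so it is zero. Hence $\phi(x)\equiv\phi(y)\pmod{m_k}$.

Points with equal $\phi$ are less than $M$ apart, so $\phi(\mathcal A)\ne\phi(\mathcal B)$. These two sets form an ambiguous pair of width less than $D/M+1$. ∎

Theorems 2 and 3 bound $D_L$ in case (Y) and $D_{\le L}$ in case (N). They therefore hold for $D_L^{M,\tau}/M$ as well, with the lower bound in (N) decreased by $1$.

## VII. Conclusion

We studied the dynamic range of a given set of pairwise co-prime moduli. It can be approximated arbitrarily well for two integers, but for every fixed $L\ge3$ it is NP-hard to approximate within $2^{(\log_2\Gamma)^{1-\epsilon}}$. When $L$ is part of the input, the classical partition bound determines $\log D_L$ essentially within a ratio of $2$, and this ratio is optimal unless $\mathrm P=\mathrm{NP}$. For fixed $L$, we have not decided whether approximation within a factor $\Gamma^\delta$ is hard for some $\delta>0$.

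## Appendix

### A. Proof of Lemma 4

By Lemma 2, $|\mathcal A|=|\mathcal B|=L$. Suppose that $\mathcal A\setminus\mathcal B$ contains two points $a,a'$. If it contains a third point $a''$, put $\mathcal Y=\mathcal B$. Otherwise take $a''\in\mathcal B\setminus\mathcal A$ and put $\mathcal Y=\mathcal A\cap\mathcal B$.

In both cases $|\mathcal Y|\ge L-2$. Each $y\in\mathcal Y$ has a triple of colors $(i,j,k)$, namely those of $y-a$, $y-a'$ and $y-a''$. Each entry of the triple determines $y$.

Apply (2) to $a,a'$ and to $a,a''$, and eliminate $t$. This gives
$$(\alpha_i-\alpha_k)(p_0-p_1\alpha_j)=(\alpha_i-\alpha_j)(p_0'-p_1'\alpha_k).$$
So one nonzero vector is orthogonal to all the rows $\mathbf w(\alpha_i,\alpha_j,\alpha_k)$, $y\in\mathcal Y$, where
$$\mathbf w(X,Y,V)=\big(X-V,\ (X-V)Y,\ X-Y,\ (X-Y)V\big).$$
We reach a contradiction by finding four independent rows.

At least $25$ triples have a private first entry $i$. At most one triple has $i=j$, since $i$ must then be the color of $a'-a$. The same holds for $i=k$ and for $j=k$. Hence at least $22$ triples have a private first entry and three distinct entries. Each color occurs in at most three triples, so a triple meets at most six others. We can thus choose four pairwise disjoint triples among these $22$.

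Let $\Phi$ be the determinant with rows $\mathbf w(X_\nu,Y_\nu,V_\nu)$, $\nu=1,\ldots,4$. Substitute the twelve distinct forms $\ell_i$ indexed by the chosen triples. Each $X_\nu$ becomes a private variable that occurs in none of the other eleven forms. We may therefore specialize
$$X_1=Y_1,\qquad X_2=Y_2,\qquad X_3=V_3,\qquad X_4=V_4.$$
The matrix becomes block diagonal, with determinant
$$(Y_2-Y_1)(V_4-V_3)\prod_{\nu=1}^4(Y_\nu-V_\nu)\ne0.$$
So $\Phi(\ell)$ is a nonzero polynomial of degree $6$, with coefficients of size at most $384(r+1)^6$. By Lemma 3, $\Phi(u)\ne0$.

Finally, $|\Phi(u)|\le24H^6<Z$ and $\Phi(\alpha)\equiv\Phi(u)\pmod Z$. Hence $\Phi(\alpha)\ne0$, and the four rows are independent. ∎

### B. Proof of Lemma 5

Take a 3-CNF formula. For every set $I$ of at most $7c$ of its variables and every $\Omega\subseteq\{0,1\}^I$, introduce an unknown $z_{I,\Omega}$. Write $z_{I,\omega}$ for $z_{I,\{\omega\}}$. Impose the following homogeneous equations:

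1) $z_{I,\Omega}=\sum_{\omega\in\Omega}z_{I,\omega}$ whenever $|\Omega|\ne1$;

2) $z_{I,\omega}=z_{J,\Omega}$ whenever $I\subsetneq J$ and $\Omega$ is the set of extensions of $\omega$ to $J$;

3) $z_{I,\omega}=0$ whenever $\omega$ falsifies a clause whose variables lie in $I$.

The system has polynomial size. A satisfying assignment gives a nonzero $0/1$ solution, with $z_{I,\Omega}=1$ exactly when its restriction to $I$ lies in $\Omega$.

Conversely, take a nonzero integer solution with entries in $[-c,c]$. Call $\omega$ an *atom* of $I$ if $z_{I,\omega}\ne0$. Applying 1) to the positive atoms and to the negative atoms shows that each $I$ has at most $2c$ atoms.

Choose a minimal $I$ that has an atom. By 1) and 2), flipping one variable of $\omega$ negates $z_{I,\omega}$. So all $2^{|I|}$ assignments are atoms, and $|I|\le c$. Now enlarge $I$ by at most three variables at a time, for as long as this increases the number of atoms. The process stops with $|I|\le c+3(2c-1)=7c-3$.

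Let $J$ be any set of at most three variables. Every atom of $I$ extends to an atom of $I\cup J$. The extension is unique, since the number of atoms does not increase. Fix an atom $\omega$ of $I$, and give each variable $v$ its value in the extension of $\omega$ to $I\cup\{v\}$. By 1) and 2), the extension of $\omega$ to $I\cup J$ agrees with these values. Taking $J$ to be the variables of a clause, we see from 3) that the clause is satisfied.

It remains to merge the equations. Let $n$ be the number of unknowns. Multiply the $i$th equation by $(cn+1)^i$, add the results, and let $s_k$ be the coefficient of the $k$th unknown. All the original coefficients are $0$ or $\pm1$. So a vector in $\{-c,\ldots,c\}^n$ satisfies the merged equation exactly when it satisfies the system. Every unknown occurs in some equation, so $s_k\ne0$. ∎

### C. Proof of Lemma 6

Put
$$S=\sum_k|s_k|,\qquad p=4cgS,\qquad N=pE\,n!\prod_k|s_k|,\qquad q_k=1+kN.$$
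The $q_k$ exceed $g$ and are co-prime to $N$. They are pairwise co-prime because $n!\mid N$. Property 3) is immediate.

The integer $u_k=s_kkN/p$ is co-prime to $q_k$, since all its prime factors divide $N$. Let
$$\lambda=\sum_ku_kQ/q_k,\qquad X=\frac{QS}{pN}.$$
Then $\lambda$ is co-prime to $Q$. Also $1\le X\le Q$, since $Q>N^2$ and $S\le p\le N$.

For $w\in\mathbb Z^n$, the congruences $x\equiv w_k\lambda\pmod{q_k}$, $k=1,\ldots,n$, hold exactly when $x/Q\equiv\theta(w)\pmod1$, where
$$\theta(w)=\sum_k\frac{w_ku_k}{q_k}=\frac1p\Big(\sum_kw_ks_k-\sum_k\frac{w_ks_k}{q_k}\Big).$$

In case (Y), let $w$ be the $0/1$ solution and put $x=Q\theta(w)$. Then $|x|\le X$. Moreover $x\ne0$, because $x\equiv\lambda$ modulo some $q_k$.

In case (N), let $w=hz$. If $z=0$, then $Q\mid x$, so $|x|\ge Q$. Otherwise
$$1\le\Big|\sum_kw_ks_k\Big|\le\frac p4,\qquad\Big|\sum_k\frac{w_ks_k}{q_k}\Big|\le\frac14.$$
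Hence $3/(4p)\le|\theta(w)|\le1/2$, which gives $|x|\ge3Q/(4p)$. Since $gX\le Q/(4p)$, we have $|x|>gX$ in either event. ∎
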